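# Estimation of mutation fitness from arbitrarily reweighted sequences using sparse Potts models of bounded width

Claude

*Autonomous unpublished manuscript*

## Abstract

Potts models of protein families are fitted with sequence weights computed from the very alignment being analyzed. We ask how far such weights can move the estimated mutation effects. Consider $n$ sequences of length $d$ over a fixed alphabet, drawn from a Potts model of bounded width in which each site interacts with at most $s$ others. The sequences form independent clades, with arbitrary dependence inside each clade. We give a polynomial-time estimator whose squared error in the mutation effects, averaged over sites, is
$$O\{s^2\log d/m+s\log(en/m)/d\},$$
simultaneously for all weight vectors that put mass at most $1/m$ on each clade. The weights may be chosen by an adversary who has seen the data, and the couplings need not be weak. For estimators that see only the weighted sample, with each site evaluated at its worst background, this rate is minimax optimal when $n\ge4m$, $s\le\sqrt d$ and $d$ is large. Node-wise Lasso regression does not share the guarantee. In a binary example with independent sites, independent sequences and a vanishing penalty, the usual Hamming weights asymptotically shift every estimated mutation effect by about $-0.676$. In that example, omitting the response site from the Hamming distance removes the bias.

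## 1 Introduction

The Potts model turns a multiple sequence alignment (MSA) into a prediction for every substitution in a protein (Hopf et al., 2017). Sequence databases cover evolution unevenly, so the rows of an MSA are almost never treated equally. The standard correction divides the contribution of each sequence by the number of sequences within normalized Hamming distance $0.2$ of it. The sum $M_{\rm eff}$ of these weights is then used as the sample size (Morcos et al., 2011; Ekeberg et al., 2014).

Dai et al. (2025) estimate mutation effects by node-wise multinomial regression with a sparse group Lasso penalty. Their data analysis uses Hamming weights. Their theory allows only weights that are fixed or independent of the data, and they leave weights derived from the same MSA for future work. Their printed formula also has an unusual feature: when site $j$ is the response, distances are computed without site $j$.

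Two questions follow. What is the most that data-dependent weights can do to a fitness landscape? And can the inclusion of one site out of $d$ in a distance matter?

### 1.1 Related works on weighted and corrupted samples

Reweighting has mainly been assessed empirically (Hockenberry and Wilke, 2019). Other corrections for correlated sequences and other notions of effective sample size have been proposed (Obermayer and Levine, 2014; Ingraham and Marks, 2017). Error bounds for pseudolikelihood estimation of Potts models, such as those of Wu et al. (2019), concern unweighted independent samples. We know of none that covers weights computed from the same data.

Robust estimation is closer to our setting. Diakonikolas et al. (2021) learn Ising models in polynomial time after a small constant fraction of samples is corrupted, under Dobrushin's weak-dependence condition. Our adversary cannot insert sequences, but may discard all but a vanishing fraction of them, and the model may be strongly dependent. Requiring a property of all large subsamples is the idea of resilience (Steinhardt et al., 2018).

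The closest technical work is Dagan et al. (2021). They bound the Frobenius error of pseudolikelihood for Ising models of bounded width by comparing the score with the curvature, and we follow that plan. Their theorem and a union bound over subsamples would give a version of our coupling bound for uniformly weighted subsamples of an Ising model without fields. It would have extra logarithms and would exploit sparsity by searching over supports. It would not control mutation effects, and Section 4 shows that accurate couplings do not imply accurate effects.

### 1.2 Our contributions

Throughout, the alphabet size and the width of the model are fixed.

First, Theorem 3.1 gives one error bound that holds simultaneously for all weight vectors shared by the sites. The price of data dependence is $s\log(en/m)/d$ per site, so it is smaller for longer proteins. For Hamming weights and independent sequences, $M_{\rm eff}$ can serve as $m$.

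Second, Theorem 3.3 shows that no estimator based on the weighted sample can lower this price when $n\ge4m$. Without sparsity, selecting a quarter of the sequences can already force a constant error.

Third, Section 4 examines node-wise regression on binary sequences. Theorem 4.1 computes an order-one bias caused by the usual Hamming weights in an explicit example, and shows that the site-deleted weights of Dai et al. avoid it there. Proposition 4.2 gives weights for which no common penalty level attains the optimal rate.

Section 2 describes the model and the estimator, Sections 3 and 4 state the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Potts model and mutation effects

A sequence is $z\in\{0,\dots,K\}^d$ with $d\ge2$, where $0$ denotes the wild-type state at each site. Let $x_j=(\mathbb 1\{z_j=k\})_{k=1}^K$. The Potts model with parameter $\vartheta=(\theta,\gamma)$ is
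$$P(z)\propto\exp\Big\{\sum_j\theta_j^\top x_j+\sum_{j<r}x_j^\top\gamma_{jr}x_r\Big\},$$
where $\theta_j\in\mathbb R^K$, $\gamma_{jr}=\gamma_{rj}^\top\in\mathbb R^{K\times K}$ and $\gamma_{jj}=0$. The local field
$$f_j(z)=\theta_j+\sum_r\gamma_{jr}x_r$$
lists the energy changes of the substitutions $0\to k$ at site $j$ in background $z$. At the wild type, the mutation effect is $\Delta E_{j,k}=\theta_{jk}$.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for entrywise $\ell_2$ and $\ell_1$ norms, summing over ordered pairs $(j,r)$ in the case of $\gamma$. The *width* of $\vartheta$ is $\max_j(\|\theta_j\|_1+\sum_r\|\gamma_{jr}\|_1)$. Let $\Theta_B$ be the convex set of parameters of width at most $B$. Let $\Theta_B(s)$ be the subset in which each site has at most $s$ nonzero blocks $\gamma_{jr}$.

Stars denote true values. For an estimate $\hat f$, with $\hat\theta_j=\hat f_j(0)$, we use the losses
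$$\mathcal L_0=\frac1d\sum_j\|\hat\theta_j-\theta_j^*\|^2,\qquad \mathcal L=\frac1d\sum_j\max_z\|\hat f_j(z)-f_j^*(z)\|^2 .$$
The first concerns the wild-type landscape. The second covers every background, and $\mathcal L_0\le\mathcal L$.

### 2.2 Sequence weights

The MSA consists of $z^{(1)},\dots,z^{(n)}$, with indices partitioned into nonrandom sets called *clades*. Clades may be singletons. For an integer $m\ge1$, let $\mathcal W_m$ be the set of probability vectors $w$ on $\{1,\dots,n\}$ that give each clade total weight at most $1/m$. Write $Q_w\phi=\sum_iw_i\phi(z^{(i)})$.

With $D_{\rm HM}$ the normalized Hamming distance, the *Hamming weights* at threshold $\delta>0$ are
$$\omega_i=\frac1{\#\{i':D_{\rm HM}(z^{(i)},z^{(i')})<\delta\}},\qquad M_{\rm eff}=\sum_i\omega_i,\qquad w_i=\frac{\omega_i}{M_{\rm eff}}.\tag{1}$$
The *site-deleted weights* for site $j$ use $z_{-j}$ in place of $z$.

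### 2.3 Parameter estimation

The sum of the node-wise multinomial losses is
$$\ell(\vartheta;z)=\sum_j\Big\{\log\Big(1+\sum_ke^{f_{jk}(z)}\Big)-x_j^\top f_j(z)\Big\}.$$
Put $\lambda_m=\sqrt{\log d/m}$. For any $\alpha\in[0,1]$ and a sufficiently large constant $A=A(K,B)$, we use the sparse group Lasso penalty
$$h(\gamma)=A\lambda_m\sum_{j\ne r}\{\alpha\|\gamma_{jr}\|+(1-\alpha)\|\gamma_{jr}\|_1\}.$$

**Algorithm 1.** The input is $Q_w$, $m$, $s$ and $B$.

1. Find $(\hat\theta,\hat\gamma)\in\Theta_B$ that minimizes $Q_w\ell+h$ over $\Theta_B$ to within an additive error of $1$.
2. For each $j$, keep the $s$ blocks $\hat\gamma_{jr}$ of largest norm and set the others to zero. Call the result $\tilde\gamma_{jr}$.
3. Set $\tilde\theta_j=\hat\theta_j+\sum_r(\hat\gamma_{jr}-\tilde\gamma_{jr})Q_wx_r$, and output $\tilde f_j(z)=\tilde\theta_j+\sum_r\tilde\gamma_{jr}x_r$.

Step 1 is a convex program solvable in polynomial time. Compared with Dai et al., it imposes symmetry and bounded width during the fit. Steps 2 and 3 replace each discarded interaction by its weighted average, so that it is not extrapolated to the wild type. The clades enter only through $m$.

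## 3 Theoretical Guarantee

### 3.1 Assumptions

Constants $c$ and $C$, with or without subscripts, are positive and depend only on $K$ and $B$.

**Assumption 1.** $\vartheta^*\in\Theta_B(s)$ for some $B\ge1$ and $1\le s\le d-1$.

**Assumption 2.** Different clades are mutually independent. For some $\kappa_0\ge0$, we have $\Pr(z^{(i)}=z)\le e^{\kappa_0}P^*(z)$ for all $i$ and $z$.

The width $B$ can be any constant, and no eigenvalue condition is imposed. Assumption 2 holds with $\kappa_0=0$ if independent founders drawn from $P^*$ evolve along fixed trees under dynamics that preserve $P^*$. A positive $\kappa_0$ allows for bias upstream of the MSA, such as a homology filter that accepts a fraction $e^{-\kappa_0}$ of draws from $P^*$. Define
$$\kappa_m=\kappa_0+\log(en/m).$$

### 3.2 Guarantees uniform over the weights

**Theorem 3.1.** *Under Assumptions 1 and 2, with probability at least $1-e^{-d}$, the following bounds hold simultaneously for all $m$ and all $w\in\mathcal W_m$:*
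$$\|\hat\gamma-\gamma^*\|^2\le C\Big(\frac{ds\log d}m+\kappa_m\Big),\qquad \mathcal L(\tilde f)\le C\min\Big\{1,\ \frac{s^2\log d}m+\frac{s\kappa_m}d\Big\}.\tag{2}$$

Both $w$ and $m$ may therefore depend on the data in any way. When $m\ge ds\log d$, at most $Cs\kappa_m/\varepsilon^2$ sites have $\max_z\|\tilde f_j-f_j^*\|>\varepsilon$, however long the protein is. The reason is that picking $m$ of $n$ sequences provides only about $\log(en/m)$ nats of freedom per chosen sequence, and all $d$ sites share this budget.

**Corollary 3.2.** *Suppose that the sequences of each clade can be split into at most $L\le M_{\rm eff}$ sets of $D_{\rm HM}$-diameter less than $\delta$. On the event of Theorem 3.1, Algorithm 1 with the weights (1) and $m=\lfloor M_{\rm eff}/L\rfloor$ satisfies*
$$\mathcal L(\tilde f)\le C\Big[\frac{s^2L\log d}{M_{\rm eff}}+\frac{s\{\kappa_0+\log(enL/M_{\rm eff})\}}d\Big].$$
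*For independent sequences one may take $L=1$.*

### 3.3 Lower bounds

Let the sequences be i.i.d. A *selection rule* puts weight $1/m$ on $m$ of them, and may depend on the model, the data and auxiliary randomness. We consider estimators that see only $Q_w$, as happens when the selection precedes the analysis.

**Theorem 3.3.** *Let $B\ge1$, $1\le s\le d-1$ and $m\le n$. For every such estimator and each inequality below, there are a model in $\Theta_B(s)$ and a selection rule under which that inequality holds with probability at least $1/4$.*

*(a) If $n\ge4m$, then $\mathcal L_0\ge c\min\{1,s\log(n/m)/d\}$.*

*(b) If $n\ge4m$, then $\|\hat\gamma-\gamma^*\|^2\ge c\min\{d,\log(n/m)\}$.*

*(c) If $s\le\sqrt d$ and $d$ exceeds an absolute constant, then $\mathcal L\ge c\min\{1,s^2\log d/m\}$.*

When $\kappa_0=0$, $n\ge4m$, $s\le\sqrt d$ and $d$ is large, the minimax rate for $\mathcal L$ is thus
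$$\min\Big\{1,\ \frac{s^2\log d}m+\frac{s\log(n/m)}d\Big\}.$$
Part (a) shows that the second term is already present at the wild type. Taking $s=d-1$ there gives a constant lower bound at every sample size. Sparsity is thus needed to withstand selection even when sequences are plentiful.

## 4 Node-wise Regression under Reweighting

Take $K=1$, for which the two penalties of Dai et al. coincide. The *node-wise estimator* minimizes, separately for each $j$,
$$Q_w\{\log(1+e^{f_j})-x_jf_j\}+\lambda\sum_{r\ne j}|\gamma_{jr}|.\tag{3}$$
It estimates $\Delta E_{j,1}$ by $\hat\theta_j$, which is unchanged by averaging $\hat\gamma_{jr}$ and $\hat\gamma_{rj}$ afterwards.

**Theorem 4.1.** *Let $d\to\infty$ with $n\ge d^{20}$ and $\log n=o(d^{1/3})$. Let all $nd$ entries of the MSA be independent Bernoulli$(p)$, where $p<1/2$ solves*
$$2p(1-p)=0.2+0.02\sqrt{\log n/d}.$$
*Take $\delta=0.2$ and $0\le\lambda=o(d^{-2})$. The following limits hold in probability, uniformly over sites.*

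*(a) With the Hamming weights (1), the node-wise estimator satisfies*
$$\hat\theta_j-\theta_j^*\to-3(1-\sqrt{0.6})\approx-0.676,\qquad d\,\hat\gamma_{jr}\to6 .$$
*The weighted frequencies satisfy $\sqrt{d/\log n}\,(Q_wx_j-p)\to\sqrt{0.6}/20$.*

*(b) With the site-deleted weights, $\hat\theta_j-\theta_j^*\to0$.*

*(c) With the weights (1), Algorithm 1 with $s=1$, $B=3$ and $m=\lfloor1/\max_iw_i\rfloor$ has $\mathcal L=O_P(\log n/d)$.*

The range of $\lambda$ includes the customary order $\sqrt{\log d/n}$. In (a), every coupling and every frequency is estimated consistently, and every mutation effect is wrong. The weights multiply the variance of the distance to the wild type by $5/2$. The regression accounts for this with $d-1$ couplings of size $6/d$. These add up over the roughly $pd$ substitutions that separate a typical sequence from the wild type. Part (a) also shows that Hamming weights do move frequencies by the order $\sqrt{\log n/d}$ that appears in (2).

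A larger penalty suppresses such couplings but also shrinks true ones. In the worst case, this trade-off cannot reach the optimal rate.

**Proposition 4.2.** *Let $1\le\nu\le d/8$ be an integer. There are a binary model in $\Theta_1(1)$ and a function $\omega:\{0,1\}^d\to(0,1]$ with $\mathbb E\,\omega\ge e^{-\nu}$ that have the following property. Take i.i.d. sequences and $w_i\propto\omega(z^{(i)})$. Let $n\to\infty$ with $d$ fixed, and let the common penalty level in (3) tend to any $\lambda\in[0,\infty)$. Then, almost surely, the node-wise estimator satisfies $\lim\mathcal L_0\ge c(\nu/d)^{2/3}$, with $c$ absolute.*

In this setting $w\in\mathcal W_m$ with $m\ge ne^{-\nu}/2$ for large $n$, so Theorem 3.1 gives Algorithm 1 the smaller error $O(\nu/d)$.

## 5 Conclusions with Discussion

For sparse Potts models of bounded width, the effect of data-dependent weights can be bounded without knowing how the weights were produced. Attaining the bound requires care in passing from couplings to mutation effects, because many negligible couplings can sum to a large error at the wild type.

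*Limitations and challenges.* Our constants depend on $K$ and exponentially on $B$, and we report no experiments. Theorem 3.1 requires one weight vector for all sites, so the site-deleted weights are analyzed only in the example of Theorem 4.1. That example uses very deep alignments whose typical distance is near the threshold. It is also symmetric, so its bias changes the effects but not their ranking. Finally, the lower bound for the term $s^2\log d/m$ is proved for $\mathcal L$ and not for $\mathcal L_0$.

*Extensions and future directions.* It would be useful to allow graded dependence between clades, and to determine whether site-deleted weights avoid the term $s\log(en/m)/d$ for general interacting models.

## Supplementary Material

### A. Exponential inequalities

For a Potts model, put $\epsilon_j=x_j-\mathbb E(x_j\mid z_{-j})$. We use two elementary facts about width at most $B$.

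- Conditioning on some of the sites leaves a Potts model of width at most $B$ on the others, with the same $\epsilon_j$.
- Every state, including $0$, has conditional probability at least $c$. Hence $\operatorname{Cov}(x_j\mid z_{-j})\succeq cI$.

The first lemma uses the method of Chatterjee (2007). Its second inequality is due to Dagan et al. (2021) for Ising models.

**Lemma A1.** *For a Potts model of width at most $B$ and fixed $a_j\in\mathbb R^K$,*
$$\mathbb E\exp\Big(\sum_ja_j^\top\epsilon_j\Big)\le e^{C_0\|a\|^2},\qquad \operatorname{Var}\Big(\sum_ja_j^\top x_j\Big)\ge c\|a\|^2 .$$

*Proof.* Let $G=\sum_ja_j^\top\epsilon_j$. The conditional mean of $x_r$ is a $1$-Lipschitz function of $f_r$. Changing $z_j$ therefore changes $G$ by at most $b_j=2\|a_j\|+2\sum_r\|\gamma_{rj}\|\|a_r\|$, and $\sum_j\|a_j\|b_j\le2(1+B)\|a\|^2$.

Obtain $z^j$ from $z$ by resampling site $j$ from its conditional law. Then $z^j\sim P$ and $\mathbb E(\epsilon_j\mid z^j)=0$. Let $M(t)=\mathbb Ee^{tG}$. For $t\ge0$, the inequality $|e^u-e^v|\le|u-v|(e^u+e^v)/2$ gives
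$$M'(t)=\sum_j\mathbb E\big[a_j^\top\epsilon_j\{e^{tG(z)}-e^{tG(z^j)}\}\big]\le4(1+B)t\|a\|^2M(t).$$
Integration proves the first claim with $C_0=2(1+B)$. Expanding at $t=0$ gives $\mathbb EG^2\le2C_0\|a\|^2$. Moreover,
$$\operatorname{Cov}\Big(G,\sum_ja_j^\top x_j\Big)=\sum_j\mathbb E(a_j^\top\epsilon_j)^2\ge c\|a\|^2 .$$
The second claim follows by Cauchy–Schwarz. ∎

For a parameter direction $\Delta=(u,U)$, with $U_{rj}=U_{jr}^\top$ and $U_{jj}=0$, define
$$g_j=u_j+\sum_rU_{jr}x_r,\qquad F_\Delta=\sum_jg_j^\top\epsilon_j,\qquad V_\Delta=\sum_j\|g_j\|^2 .$$
Here $\epsilon_j$ is computed under $P^*$. Also define
$$J_\Delta=\Big\{j:\|u_j\|_1+\sum_r\|U_{jr}\|_1\le11B\Big\},\qquad T_\Delta=\sum_{j,r\in J_\Delta}\|U_{jr}\|^2 .$$

**Lemma A2.** *Under $P^*$, for every $\Delta$ and every real $t$,*
$$\mathbb E\exp\{tF_\Delta-C_1t^2(V_\Delta+\|U\|^2)\}\le1,\qquad \mathbb E\exp(c_1T_\Delta-V_\Delta)\le1 .$$

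*Proof.* We decouple. For a set of sites $I$ and $j\in I$, put $a_j^I=u_j/2+\sum_{r\notin I}U_{jr}x_r$. Lemma A1, applied conditionally on $z_{I^c}$, gives
$$\mathbb E\exp\Big[\sum_{j\in I}\big\{4t(a_j^I)^\top\epsilon_j-16C_0t^2\|a_j^I\|^2\big\}\Big]\le1 .$$
Now let $I$ contain each site independently with probability $1/2$. Given $z$ and $j\in I$, the vector $a_j^I$ has mean $g_j/2$ and mean squared norm $(\|g_j\|^2+\sum_r\|U_{jr}x_r\|^2)/4$. The average of the exponent over $I$ is therefore at least $tF_\Delta-2C_0t^2(V_\Delta+\|U\|^2)$. Jensen's inequality proves the first claim.

For the second, write $J=J_\Delta$ and condition on $z_{J^c}$. Put $V_J=\sum_{j\in J}\|g_j\|^2\le V_\Delta$. This is a quadratic polynomial in $x_J$. For $0\le t\le1$, the law $\mu_t\propto e^{-tV_J}P^*(\cdot\mid z_{J^c})$ is thus again a Potts model.

Expand the squares and use $\|MN\|_1\le\|M\|_1\|N\|_1$. The tilt adds to the width at a site $r\in J$ at most
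$$2\sum_{j\in J}\|U_{jr}\|_1\Big(\|u_j\|_1+\sum_{r'}\|U_{jr'}\|_1\Big)\le2(11B)^2 .$$
Lemma A1 therefore applies to $\mu_t$, and
$$-\frac{d}{dt}\log\mathbb E(e^{-tV_J}\mid z_{J^c})=\mathbb E_{\mu_t}V_J\ge\sum_{j\in J}\sum_k\operatorname{Var}_{\mu_t}(g_{jk})\ge c_1T_\Delta .$$
Integrate over $[0,1]$. ∎

The multinomial loss is strongly convex in bounded local fields. Hence there is $\eta=\eta(K,B)\in(0,1]$ such that
$$\ell(\vartheta^*+\Delta;z)-\ell(\vartheta^*;z)\ge-F_\Delta(z)+3\eta V_\Delta(z)\quad\text{whenever }\vartheta^*+\Delta\in\Theta_B.\tag{4}$$
The next lemma makes Lemma A2 uniform by random rounding, a form of Maurey's empirical method (Pisier, 1981).

**Lemma A3.** *Under Assumptions 1 and 2, with probability at least $1-e^{-d}$, for all $m\ge\log d$, $w\in\mathcal W_m$ and $\Delta\in\Theta_{2B}$,*
$$Q_w(F_\Delta-2\eta V_\Delta)+c_2\|U\|^2\le C_2(\kappa_m+d\lambda_m^2+\lambda_m\|\Delta\|_1).$$

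*Proof.* *Step 1: one sequence.* Fix $t\in(0,1]$ with $C_1t\le\eta\min(1,c_1/4)$. For any $\Delta$, define
$$H_\Delta=F_\Delta-2\eta V_\Delta+\eta c_1(T_\Delta-\|U\|^2/4).$$
By Jensen's inequality, the second bound of Lemma A2 remains true when its exponent is multiplied by $t\eta\le1$. Combining it with the first bound by Cauchy–Schwarz gives $\mathbb E_{P^*}e^{tH_\Delta/2}\le1$. If $S$ is a set of $m$ indices from distinct clades, Assumption 2 then gives
$$\mathbb E\exp\Big\{\frac t2\sum_{i\in S}H_\Delta(z^{(i)})\Big\}\le e^{m\kappa_0}.$$

*Step 2: a union bound.* A direction has $D\le d^2K^2$ free coordinates. Let $\mathcal G_m$ be the set of directions with all coordinates in $\lambda_m\mathbb Z$. Then
$$\sum_{\Delta'\in\mathcal G_m}(2D+1)^{-\|\Delta'\|_1/\lambda_m}\le(1+1/D)^D\le e .$$
Apply Markov's inequality and sum over $m$, $S$ and $\Delta'\in\mathcal G_m$. With probability at least $1-e^{-d}$, all such triples satisfy
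$$\frac t2\sum_{i\in S}H_{\Delta'}(z^{(i)})\le m\kappa_0+\log\binom nm+m+\frac{\|\Delta'\|_1}{\lambda_m}\log(2D+1)+d+1 .$$

Every $w\in\mathcal W_m$ is a mixture of uniform distributions on such sets $S$. Indeed, let $W_{\mathcal C}$ be the weight of clade $\mathcal C$. The numbers $mW_{\mathcal C}$ lie in $[0,1]$ and sum to $m$, so they are the inclusion probabilities of a random set of exactly $m$ clades. Within each chosen clade, pick $i$ with probability $w_i/W_{\mathcal C}$.

Dividing by $m$ and using $\log(2D+1)\le C\log d$, we obtain
$$Q_wH_{\Delta'}\le C(\kappa_m+d\lambda_m^2+\lambda_m\|\Delta'\|_1)\quad\text{for all }w\in\mathcal W_m,\ \Delta'\in\mathcal G_m.\tag{5}$$

*Step 3: rounding.* Given $\Delta\in\Theta_{2B}$, round its free coordinates independently and without bias to adjacent points of $\lambda_m\mathbb Z$. Call the result $\Delta'=(u',U')$, and write $\mathbb E'$ for expectation over the rounding. A coordinate $v$ satisfies $\mathbb E'|v'|=|v|$ and $\operatorname{Var}'(v')\le\lambda_m|v|$. Hence $\mathbb E'F_{\Delta'}=F_\Delta$, $\mathbb E'\|\Delta'\|_1=\|\Delta\|_1$, and
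$$\mathbb E'V_{\Delta'}\le V_\Delta+\lambda_m\|\Delta\|_1,\qquad \mathbb E'\|U'\|^2\le\|U\|^2+\lambda_m\|U\|_1 .$$

Fix an entry $v$ of $U_{jr}$. The remaining rounded coordinates attached to site $j$ have expected absolute sum at most $2B$, and the same is true for site $r$. With probability at least $1/2$, independently of $v'$, both sums are at most $8B$. Since $|v'|\le2B+\lambda_m\le3B$, both $j$ and $r$ then belong to $J_{\Delta'}$. It follows that $\mathbb E'T_{\Delta'}\ge\|U\|^2/2$.

Averaging (5) over the rounding proves the lemma with $c_2=\eta c_1/4$. ∎

### B. Proofs for Section 3

**Proof of Theorem 3.1.** All estimated and true local fields have $\ell_1$ norm at most $B$. Thus $\mathcal L\le C$, and also $\|\hat\gamma-\gamma^*\|^2\le Cd$. This settles the case $m<\log d$.

Otherwise, work on the event of Lemma A3 and take $\Delta=(\hat\theta-\theta^*,\hat\gamma-\gamma^*)$. Let $U_*$ be $U$ restricted to the nonzero blocks of $\gamma^*$. By (4) and Step 1 of the algorithm,
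$$Q_w(3\eta V_\Delta-F_\Delta)\le1+h(\gamma^*)-h(\hat\gamma)\le1+2h(U_*)-h(U).$$
Adding the inequality of Lemma A3 gives
$$\eta Q_wV_\Delta+c_2\|U\|^2\le1+C_2(\kappa_m+d\lambda_m^2+\lambda_m\|u\|_1+\lambda_m\|U\|_1)+2h(U_*)-h(U).$$
Since $u_j=Q_wg_j-\sum_rU_{jr}Q_wx_r$, we have $\|u\|_1\le(dK\,Q_wV_\Delta)^{1/2}+\|U\|_1$. Furthermore,
$$h(U)\ge A\lambda_m\|U\|_1/K,\qquad h(U_*)\le A\lambda_mK\sqrt{ds}\,\|U\| .$$
With $A=2C_2K$, or any larger constant, $h(U)$ absorbs the terms in $\|U\|_1$. Young's inequality and $\kappa_m\ge1$ now give
$$Q_wV_\Delta+\|U\|^2\le C(\kappa_m+ds\lambda_m^2).\tag{6}$$
This contains the first bound in (2).

The row $\tilde\gamma_{j\bullet}$ is a best approximation to $\hat\gamma_{j\bullet}$ with $s$ blocks. Hence $\tilde\gamma_{j\bullet}-\gamma^*_{j\bullet}$ has at most $2s$ nonzero blocks and norm at most $2\|U_{j\bullet}\|$. By Step 3 of the algorithm,
$$\tilde f_j(z)-f_j^*(z)=Q_wg_j+\sum_r(\tilde\gamma_{jr}-\gamma_{jr}^*)(x_r-Q_wx_r).$$
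For every $z$, the norm of this vector is at most $\|Q_wg_j\|+4\sqrt s\,\|U_{j\bullet}\|$. Square, sum over $j$ and apply (6). ∎

**Proof of Corollary 3.2.** In a set of $v$ sequences of diameter less than $\delta$, each has $\omega_i\le1/v$. Each clade therefore has total weight at most $L/M_{\rm eff}$, so $w\in\mathcal W_m$. Finally, $m\ge M_{\rm eff}/(2L)$. ∎

**Proof of Theorem 3.3.** Let $P_0$ be uniform and let $y_j=\mathbb 1\{z_j\ne0\}-K/(K+1)$. For a graph $G$ with $|G|$ edges and maximum degree at most $s$, put
$$R_G=\sum_{\{j,r\}\in G}y_jy_r,\qquad P_G\propto e^{\rho R_G}.$$
In this model $f_{jk}=\rho\sum_{r\sim j}y_r$ for every $k$, and the parameter lies in $\Theta_B(s)$ if $0<\rho s\le c$.

We use the moment generating function form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, proof of Theorem 1.1). For independent centered $y_j\in[-1,1]$ and a matrix $M$ with zero diagonal, it states that $\log\mathbb Ee^{ty^\top My}\le Ct^2\|M\|^2$ when $|t|\,\|M\|_{\rm op}\le c$. Since $\mathbb E_0R_G=0$, Jensen's inequality gives, for $\rho s\le c$,
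$$\max\{\mathrm{KL}(P_0\|P_G),\mathrm{KL}(P_G\|P_0)\}\le\log\mathbb E_0e^{2\rho R_G}\le C\rho^2|G|.\tag{7}$$

*(a), (b).* Let $G$ consist of $\lfloor d/(s+1)\rfloor$ disjoint cliques of size $s+1$. These cover at least $d/2$ sites. Take $\rho^2s^2=c'\min\{1,s\log(n/m)/d\}$ with $c'$ small. As $n\ge4m$, (7) gives $\mathrm{KL}(P_0\|P_G)\le\log(n/2m)$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) yields
$$\tau:=\sum_z\min\{P_0(z),P_G(z)\}\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_G)}\ge m/n .$$

When the truth is $P\in\{P_0,P_G\}$, mark each sequence $z$ independently with probability $\min\{P_0(z),P_G(z)\}/P(z)$. Select the first $m$ marked sequences if there are that many, and otherwise select any $m$. The number marked is Binomial$(n,\tau)$, whose median is at least $\lfloor n\tau\rfloor\ge m$. Given that at least $m$ are marked, the selected sequences have the same law under both models.

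The two laws of $Q_w$ thus share mass at least $1/2$. Under one of them, with probability at least $1/4$, the estimate is at least half the distance between the two parameters away from the truth. The squared distance in $\mathcal L_0$ is at least $\rho^2s^2/8$, which proves (a). For (b), use the construction with $s=1$, for which $\|\gamma\|^2\ge\rho^2d/2$.

*(c).* Select the first $m$ sequences. Form $s$ left groups and $s$ right groups, each of $b=\lfloor d/(2s)\rfloor$ sites. Join every left group to every right group by a perfect matching. Each resulting graph has $N=s^2b\ge ds/4$ edges, and there are $(b!)^{s^2}\ge(b/e)^N$ such graphs.

At most $2^Nb^{N/2}$ of them share more than $N/2$ edges with a given one. For large $d$, we can therefore choose at least $b^{N/4}$ graphs, any two of which share at most $N/2$ edges.

For two chosen graphs, let $k_j$ count the neighbors of the left site $j$ in the first graph that are absent from the second. Their local fields differ by at least $\rho k_j$ at some background. Since $\sum_jk_j\ge N/2$, their squared distance in $\mathcal L$ is at least $\rho^2N^2/(4d^2)\ge\rho^2s^2/64$.

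Take $\rho^2s^2=c'\min\{1,s^2\log d/m\}$. For large $d$ we have $\log b\ge(\log d)/3$, so (7) gives $m\,\mathrm{KL}(P_G\|P_0)\le(N\log b)/16$ when $c'$ is small. By Fano's inequality, every test misidentifies some chosen graph with probability at least $1/2$. This proves (c). ∎

### C. Proofs for Section 4

Write $\psi(v)=1/(1+e^{-v})$, and let $\bar\Phi$ be the standard normal tail function.

**Proof of Theorem 4.1.** Put
$$\sigma^2=p(1-p)\to0.1,\qquad b=1-2p\to\sqrt{0.6},\qquad \Lambda=\sqrt{2\log n},\qquad a=0.02\sqrt{\log n}/\sigma .$$
Then $\Lambda=o(d^{1/6})$ and $a/\Lambda\to0.0447\ldots$ Define $\zeta(z)=(\sum_rx_r-dp)/(\sigma\sqrt d)$ and $\mathcal R=\{|\zeta|\le1.05\Lambda\}$. By Bernstein's inequality, for large $d$, all $n$ sequences lie in $\mathcal R$ except with probability at most $n^{-1/10}\le d^{-2}$.

*Step 1: the weights.* Let $\pi(z)$ be the probability that an independent sequence is at distance less than $0.2$ from $z$. The number of mismatches is a sum of independent Bernoulli variables, with mean $0.2d+\sigma\sqrt d\,(a+b\zeta)$ and variance $\sigma^2d$.

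Cramér's theorem for independent bounded summands with total variance of order $d$ states that standardized tails are $(1+o(1))\bar\Phi(y)$, uniformly for $|y|=o(d^{1/6})$ (Feller, 1943; Petrov, 1975, Chapter VIII). Uniformly on $\mathcal R$, therefore,
$$\pi=(1+o(1))\bar\Phi(a+b\zeta)\ge n^{-3/4}.$$
The last inequality holds because $a+b\zeta\le0.86\Lambda$ and $0.86^2<3/4$.

Given $z^{(i)}$, its neighbor count is $1+\mathrm{Binomial}(n-1,\pi(z^{(i)}))$. Chernoff's bound gives $\omega_i=\{1+O(n^{-1/9})\}/\{n\pi(z^{(i)})\}$ for all $i$, outside an additional event of probability at most $2n\exp(-cn^{1/36})$.

Define the distribution
$$Q(z)=\frac{P^*(z)\mathbb 1_{\mathcal R}(z)}{Z\,\pi(z)},\qquad Z=\mathbb E(\mathbb 1_{\mathcal R}/\pi)\ge1/2 .$$
For $|\phi|\le1$, the variable $\phi\mathbb 1_{\mathcal R}/\pi$ is bounded by $n^{3/4}$ and has second moment at most $n^{3/4}Z$. By Bernstein's inequality, with total failure probability $O(d^{-2})$,
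$$Q_w\phi=Q\phi+O(n^{-1/9})=Q\phi+o(d^{-2})\tag{8}$$
simultaneously for any $O(d^2)$ prescribed functions bounded by $1$. On this event $\max_iw_i\le3n^{-1/4}$. Since $|\theta_j^*|\le3$, Theorem 3.1 now proves (c).

*Step 2: the weighted law.* Write $1/\bar\Phi(y)=\Gamma(y)e^{y^2/2}$. Then $\Gamma(y)\le C(1+|y|)$ for all $y$, and $\Gamma(y)\sim\sqrt{2\pi}\,y$ as $y\to\infty$. By the de Moivre–Laplace local limit theorem, uniformly over attainable values $|t|\le1.05\Lambda$,
$$Q(\zeta=t)\propto(1+o(1))\,\Gamma(a+bt)\exp\{-(1-b^2)(t-t_0)^2/2\},\qquad t_0=\frac{ab}{1-b^2}.$$
Here $t_0<0.1\Lambda$ and $a+bt_0\to\infty$. The ratio $\Gamma(a+bt)/\Gamma(a+bt_0)$ is at most $C(1+|t-t_0|)$, and tends to $1$ for bounded $t-t_0$. Dominated convergence shows that $\zeta-t_0$ converges under $Q$ to $N(0,5/2)$, together with all moments.

Since $Q$ is exchangeable,
$$\bar p:=Qx_j=p+\frac{\sigma(t_0+o(1))}{\sqrt d},\qquad \operatorname{Cov}_Q(x_j,x_r)=\frac{0.15+o(1)}d\quad(r\ne j).\tag{9}$$
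With (8), this proves the claim about frequencies.

*Step 3: the population regression.* Fix $j$ and let $Y=\sum_{r\ne j}(x_r-\bar p)/\sqrt d$. By Step 2,
$$QY^2\to0.25,\qquad Q|Y|^3=O(1),\qquad \operatorname{Cov}_Q(x_j,Y)=(0.15+o(1))/\sqrt d .$$
Consider the logistic risk under $Q$ of the predictor $\beta_0+\beta_1Y$, at the point
$$\beta_0=\psi^{-1}(\bar p),\qquad \beta_1=\frac{\operatorname{Cov}_Q(x_j,Y)}{\bar p(1-\bar p)\,QY^2}=\frac{6+o(1)}{\sqrt d}.$$
The expansion $\psi(\beta_0+\beta_1Y)=\bar p+\bar p(1-\bar p)\beta_1Y+O(Y^2/d)$ shows that the gradient is $O(1/d)$. Because $|Y|\le\sqrt d$, the Hessian is at least $cI$ within distance $d^{-1/2}$ of this point. There is thus a stationary point within distance $O(1/d)$.

By exchangeability, its predictor $f_j^\circ$ is also stationary for the regression on all of $x_{-j}$. It is uniformly bounded, and its coefficients satisfy
$$\gamma_{jr}^\circ=(6+o(1))/d,\qquad \theta_j^\circ=\theta_j^*-6p+o(1),\qquad 6p\to3(1-\sqrt{0.6}).$$

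*Step 4: the sample regression.* Let $g=u+\sum_{r\ne j}U_rx_r$ and $\varrho=|u|+\|U\|_1$. By (9),
$$Qg^2\ge(Qg)^2+c\|U\|^2\ge c\varrho^2/d .$$
By (8), the final bound also holds under $Q_w$ with a smaller constant, and each coordinate of the empirical gradient at $f_j^\circ$ is $o(d^{-2})$. For $\varrho\le1$, the objective (3) at $f_j^\circ+g$ therefore exceeds its value at $f_j^\circ$ by at least
$$c\varrho^2/d-o(d^{-2})\varrho .$$
By convexity, every minimizer is within $\ell_1$ distance $o(1/d)$ of $(\theta_j^\circ,\gamma_{j\bullet}^\circ)$. This proves (a).

For (b), apply Steps 1 and 2 to the $d-1$ sites other than $j$. Under the resulting $Q$, the variable $x_j$ is Bernoulli$(p)$ and independent of $x_{-j}$. Hence $(\theta_j^*,0)$ is stationary, and Step 4 applies to it. A union bound over $j$ costs $O(1/d)$. Whether a sequence is counted as its own neighbor does not affect Step 1. ∎

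**Proof of Proposition 4.2.** Let $b=\lceil(d/\nu)^{1/3}\rceil$, so that $b\ge2$ and $\nu b\le d/2$. Take $\nu$ disjoint blocks of $b$ independent uniform sites. Arrange the other sites in independent pairs with $\theta=0$ and $\gamma=1$, leaving at most one uniform site over. At least $d/4$ sites are paired. Set
$$\omega(z)=\exp\Big\{-\frac1{2b}\sum_{\text{blocks }\mathcal B}\Big(\sum_{r\in\mathcal B}(2x_r-1)\Big)^2\Big\}.$$
Jensen's inequality gives $\mathbb E\omega\ge e^{-\nu/2}$.

Let $Q\propto\omega P^*$. It has full support, so (3) with $Q$ in place of $Q_w$ has a unique minimizer $f_j^\lambda$. By convexity, the estimator converges to it almost surely. The optimality conditions are
$$Q\{\psi(f_j^\lambda)-x_j\}=0,\qquad |Q[\{\psi(f_j^\lambda)-x_j\}x_r]|\le\lambda,\tag{10}$$
with equality in the second condition when $\gamma_{jr}^\lambda\ne0$. Blocks and pairs are independent under $Q$, so $f_j^\lambda$ involves only the block or pair of $j$.

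Suppose $j$ is paired with $r$. If $\gamma_{jr}^\lambda=0$, then $\theta_j^\lambda=\log\{(1+e)/2\}>1/2$. Otherwise (10) gives $Q(x_r=0)\,|\psi(\theta_j^\lambda)-1/2|=\lambda$. In both cases,
$$|\theta_j^\lambda|\ge\min(4\lambda,1/2).\tag{11}$$

Now suppose $j$ lies in a block $\mathcal B$, and put $M=\sum_{r\in\mathcal B\setminus\{j\}}(2x_r-1)$. Under $Q$, its conditional log odds are $-2M/b$. The block is a Potts model of width at most $6$, so Lemma A1 gives $QM^2\ge cb$.

The law of the block is invariant under permutations and under $x\mapsto1-x$. Uniqueness therefore forces $f_j^\lambda=-\beta M/b$ for some $\beta$, so that $\theta_j^\lambda=\beta(b-1)/b$. If $\beta\le1$, then (10) and monotonicity give
$$2b\lambda\ge Q[\{\psi(-\beta M/b)-\psi(-2M/b)\}M]\ge Q[\{\psi(-M/b)-\psi(-2M/b)\}M]\ge c_3 .$$
The last step uses $|M|\le b$ and $QM^2\ge cb$.

All true intercepts are zero. If $\lambda<c_3/(2b)$, then $\beta>1$, so $\theta_j^\lambda>1/2$ at $\nu b$ sites and $\mathcal L_0\ge\nu b/(4d)$. Otherwise (11) gives $\mathcal L_0\ge c/b^2$. Both bounds are at least $c(\nu/d)^{2/3}$. ∎
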